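\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dv}{\operatorname{div}}

\title{Optimal Generalization Error of Neural Networks with Total Variation Regularization, without Regularity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best possible generalization error of networks trained with total variation regularization on the $d$-dimensional cube. For the Rudin--Osher--Fatemi model, Li, Tai and Yang obtained the rate $N^{-1/4}$ from $N$ samples by assuming that the minimizer is a Barron function, which rules out jumps. We remove this assumption. For arbitrary bounded data, approximate empirical minimizers over a class of bounded-depth networks attain, up to logarithms, the rate $N^{-4/(d+5)}$ for $d\le3$ and $N^{-2/(d+1)}$ for $d\ge3$, when the regularizer is evaluated at additional unlabeled points. No algorithm has a better exponent, even for noiseless binary labels. Without additional points we obtain $N^{-2/(d+5)}$. For general Lipschitz data terms, convex or not, the optimal exponent is $\min\{1/2,2/(d+1)\}$. The main tool is a network approximation of sets of bounded mean curvature that is second-order accurate in both volume and perimeter.
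\end{abstract}

\section{Introduction}
Penalizing the input gradient is one of the oldest ways to regularize a neural network \cite{DL}. It turns training into the numerical solution of a variational problem, as in the deep Ritz method \cite{EY}. Among gradient penalties, the total variation (TV) of the Rudin--Osher--Fatemi (ROF) model \cite{ROF} is special because it allows discontinuous solutions, such as images with edges and classifiers with sharp decision boundaries.

The same feature makes the error analysis difficult. Li, Tai and Yang \cite{LTY} bounded the generalization error, meaning the excess of the regularized expected loss over its minimum, under two assumptions: the minimizer $\hat u$ can be approximated by networks in $H^1$, and the quadrature error is uniformly small. For the ROF model and two-layer networks of width $m$ they deduced a bound of order
\[
\frac{\log m}{\sqrt m}+\sqrt{\frac{m\log m}{N}},
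\]
provided that $\hat u$ lies in a Barron space. This is $N^{-1/4}$ up to logarithms at the best width. A minimizer with a jump belongs neither to $H^1$ nor to the Barron space, and they left the removal of this restriction as an open problem.

For the quadratic gradient penalty, the bounds of \cite{LLW,LTY} have since been sharpened by localization \cite{LCLYB,XLH}. Less is known for TV. Langer and Behnamian \cite{LB} proved $\Gamma$-convergence of network discretizations in dimensions one and two, without an a priori rate. Langer \cite{La} showed that pointwise gradient penalties degenerate on unrestricted network classes. Garc\'ia Trillos and Murray \cite{GM} studied consistency for a graph TV penalty. Lunk et al.\ \cite{LKGB} proved convergence for two-layer networks with a nonlocal TV penalty, assuming that a Barron function minimizes the risk. In the related problem of estimating a bounded regression function of bounded variation, the minimax squared $L^2$ error is $N^{-2/3}$ for $d=1$ \cite{MvdG} and $N^{-1/d}$ for $d\ge2$ \cite{ALM,HGT}, up to logarithms. Faster estimation and network approximation rates are known when the edges are \emph{assumed} to be smooth \cite{MT,PV}, for losses that do not involve the total variation. We know of no earlier rate for the generalization error of TV regularized networks with arbitrary bounded data, and of no matching lower bound.

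In this work we find the optimal rate, with no regularity assumption on the labels or on $\hat u$. Set
\[
\gamma=\min\Big\{\frac4{d+5},\ \frac2{d+1}\Big\},\qquad\text{so that } \gamma=\tfrac23,\tfrac47,\tfrac12,\tfrac25,\tfrac13,\dots\text{ for } d=1,2,3,4,5,\dots
\]
For the ROF model, we show that trained networks have generalization error $N^{-\gamma}$ up to logarithms (Theorem \ref{thm:upper}), and that no algorithm has a better rate (Theorem \ref{thm:lower}). Both statements also hold for the squared $L^2$ distance to $\hat u$. The exponent $\gamma$ exceeds the bounded-variation exponent $1/d$ for all $d\ge2$. For $d\le6$ it also exceeds the exponent $1/4$ obtained in \cite{LTY} with the Barron assumption, while for $d\ge8$ the rate $N^{-1/4}$ is impossible without some assumption. To reach the optimal rate we evaluate the regularizer at additional unlabeled points, a device taken from \cite{LCLYB}. With the unmodified empirical loss of \cite{LTY} we obtain the exponent $2/(d+5)$.

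The regularity that we use comes from the regularizer. The level sets of $\hat u$ have bounded mean curvature. We show that any such set, singular or not, can be approximated to accuracy $n^{-2}$ in volume and perimeter by a network with $O(n^{d-1})$ parameters. Moreover, any function with small generalization error is close to a function whose level sets have bounded mean curvature. This allows us to bound the quadrature error one level set at a time.

Section \ref{sec:pre} describes the problem and the structure of its near-minimizers. Section \ref{sec:upper} contains the upper bound and Section \ref{sec:lower} the lower bound. Section \ref{sec:con} discusses the scope of the results. The approximation and quadrature lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{TV regularized losses}
Let $\Omega=(0,1)^d$ with $d\ge1$. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $\TV(u)$ for the isotropic total variation of $u$ in $\Omega$, and $P(E)=\TV(1_E)$ for the perimeter of $E$ in $\Omega$. Let $(x,y)$ be a random pair with $x$ uniform on $\Omega$. The label $y$ may be noisy or may be any measurable function of $x$. The data term $D(s,y)$ is bounded, measurable, and $\lambda$-Lipschitz in $s\in[0,1]$, where $\lambda>0$. For a fixed $\alpha>0$ the expected loss is
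\[
L^{TV}(u)=\E\,D(u(x),y)+\alpha\TV(u),\qquad u\in U:=\{u\in BV(\Omega):0\le u\le1\}.
\]
A minimizer $\hat u$ exists by $BV$ compactness. The generalization error of $u\in U$ is
\[
\Err(u)=L^{TV}(u)-L^{TV}(\hat u).
\]
We call $D$ \emph{strongly convex} if there is $\mu>0$ such that $D(s,y)-\mu s^2$ is convex in $s$ for every $y$. In that case
\begin{equation}\label{eq:sc}
\mu\|u-\hat u\|_2^2\le\Err(u),\qquad u\in U.
\end{equation}
The ROF model is the case $D(s,y)=(s-y)^2$ with $y\in[0,1]$, where $\lambda=2$ and $\mu=1$. By truncation, $\hat u$ is then also the minimizer over all of $BV(\Omega)$. The normalization of \cite{LTY}, with $|y|\le Y$ and unit weight, becomes $\alpha=1/(2Y)$ after an affine change of the range.

Let $(x_i,y_i)$ be independent copies of $(x,y)$. For $M\ge N\ge3$ the empirical loss is
\[
L^{TV}_{N,M}(\phi)=\frac1N\sum_{i=1}^ND(\phi(x_i),y_i)+\frac\alpha M\sum_{i=1}^M|\nabla\phi(x_i)|.
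\]
It uses only $N$ labels, and for $M=N$ it is the loss of \cite{LTY}. A \emph{$\delta$-minimizer} over a class $V$ is a function $\hat\phi\in V$ with $L^{TV}_{N,M}(\hat\phi)\le\inf_VL^{TV}_{N,M}+\delta$.

\subsection{Level sets of near-minimizers}
For $u,v\in U$ we will often use the layer-cake and coarea formulas
\begin{equation}\label{eq:layer}
u=\int_0^11_{\{u>t\}}\,dt,\quad \|u-v\|_1=\int_0^1\big|\{u>t\}\triangle\{v>t\}\big|\,dt,\quad \TV(u)=\int_0^1P(\{u>t\})\,dt.
\end{equation}

\begin{definition}
Let $\Lambda=2\lambda/\alpha$. A function $v\in U$ is \emph{$\Lambda$-minimal} if $\TV(v)\le\TV(w)+\Lambda\|v-w\|_1$ for all $w\in U$. A set $E\subset\Omega$ is \emph{$\Lambda$-minimal} if $P(E)\le P(F)+\Lambda|E\triangle F|$ for all measurable $F\subset\Omega$.
\end{definition}
Taking $F=\emptyset$ shows that a $\Lambda$-minimal set has $P(E)\le\Lambda$. Part (a) of the next lemma is a penalization argument in the spirit of the selection principle \cite{CL}, and part (b) is classical \cite{CCCNP}.

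\begin{lemma}\label{lem:level}
(a) The function $\hat u$ is $\Lambda$-minimal. For every $\phi\in U$ there is a $\Lambda$-minimal function $v$ with $\|\phi-v\|_1\le\Err(\phi)/\lambda$.

(b) If $v$ is $\Lambda$-minimal, then $\{v>t\}$ is $\Lambda$-minimal for almost every $t\in(0,1)$.
\end{lemma}
\begin{proof}
The first claim follows from $L^{TV}(\hat u)\le L^{TV}(w)$ and the Lipschitz condition. Let $v$ minimize $\TV(v)+\Lambda\|v-\phi\|_1$ over $U$. It is $\Lambda$-minimal by the triangle inequality, and $\TV(v)\le\TV(\phi)-\Lambda\|v-\phi\|_1$. Hence
\[
L^{TV}(\hat u)\le L^{TV}(v)\le L^{TV}(\phi)+(\lambda-\alpha\Lambda)\|v-\phi\|_1=L^{TV}(\phi)-\lambda\|v-\phi\|_1,
\]
which proves (a).

For (b), truncation shows that $v$ minimizes $w\mapsto\TV(w)+\Lambda\|w-v\|_1$ over $L^1(\Omega)$. The sum rule for subdifferentials gives $p\in\partial\TV(v)$ with $\|p\|_\infty\le\Lambda$. Since $\TV$ is one-homogeneous, $\int pw\le\TV(w)$ for all $w$, with equality at $w=v$. By \eqref{eq:layer}, equality holds at $w=1_E$ for almost every level set $E=\{v>t\}$. For such $E$ and any $F$ we get $P(F)\ge\int_Fp\ge P(E)-\Lambda|E\triangle F|$.
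\end{proof}

\section{Generalization error analysis for TV regularized networks}\label{sec:upper}
\subsection{The networks and their approximation error}
We use the activation $\sigma(t)=\max\{t,0\}^2$ and the gate
\[
S(t)=2\sigma(t)-4\sigma(t-\tfrac12)+2\sigma(t-1).
\]
The function $S$ is nondecreasing and $C^{1,1}$, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.

\begin{definition}
Let $A\ge1$ and let $n,m$ be positive integers. The class $\G_n(A)$ consists of the functions $g=S\circ f$ on $\overline\Omega$ such that
\begin{itemize}
\item $f$ is a feedforward $\sigma$-network with at most $A$ layers, at most $An^{d-1}$ neurons, and at most $An^{d-1}$ nonzero parameters, each bounded by $An^2$ in absolute value;
\item $\|\nabla g\|_\infty\le An^2$ and $\TV(g)\le A$.
\end{itemize}
The class $V_{n,m}(A)\subset U$ consists of the networks $\phi=\frac1m\sum_{k=1}^mg_k$ with $g_k\in\G_n(A)$ and
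\begin{equation}\label{eq:order}
\int_0^1\big\|g_{\lceil mt\rceil}-1_{\{\phi>t\}}\big\|_1\,dt\le An^{-2}.
\end{equation}
\end{definition}
Condition \eqref{eq:order} asks the $m$ gates to switch on approximately in order. The class does not depend on the labels or on their distribution.

\begin{lemma}\label{lem:set}
There is $C_0=C_0(d,\Lambda)\ge1$ such that, for every $\Lambda$-minimal set $E$ and every $n\ge1$, some $g\in\G_n(C_0)$ satisfies
\[
\|g-1_E\|_1\le C_0n^{-2},\qquad \TV(g)\le P(E)+C_0n^{-2}.
\]
\end{lemma}
The proof is in Appendix \ref{app:set}. From now on we fix $A\ge2C_0+2$ and write $\G_n=\G_n(A)$ and $V=V_{n,m}(A)$. The letter $C$ denotes constants that depend only on $d,\lambda,\alpha,A$, and on $\mu$ when strong convexity is used.

\begin{lemma}\label{lem:approx}
If $m\ge n^2$, there is $\psi\in V$ with $\Err(\psi)\le Cn^{-2}$.
\end{lemma}
\begin{proof}
Let $E_t=\{\hat u>t\}$ and $I_k=(\frac{k-1}m,\frac km)$. By Lemma \ref{lem:level} we can choose $t_k\in I_k$ such that $E_{t_k}$ is $\Lambda$-minimal and $P(E_{t_k})\le m\int_{I_k}P(E_t)\,dt$. Let $g_k$ approximate $E_{t_k}$ as in Lemma \ref{lem:set}, and put $\psi=\frac1m\sum_kg_k$. Then $\TV(\psi)\le\TV(\hat u)+C_0n^{-2}$.

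For $t\in I_k$, a point $x$ can lie in $E_t\triangle E_{t_k}$ only if $\hat u(x)\in I_k$. Therefore
\[
\|\psi-\hat u\|_1\le\int_0^1\|g_{\lceil mt\rceil}-1_{E_t}\|_1\,dt\le C_0n^{-2}+m^{-1}\le(C_0+1)n^{-2}.
\]
This bounds $\Err(\psi)$. By the triangle inequality and \eqref{eq:layer}, it also gives \eqref{eq:order} with constant $2C_0+2$.
\end{proof}

\subsection{Quadrature error and the main estimate}
Put $\kappa=(\log N)/N$ and
\begin{equation}\label{eq:rho}
\rho_N=\begin{cases}
\kappa^{4/(d+5)},&d\le2,\ D\text{ strongly convex},\\
\kappa^{1/2},&d\le2,\ \text{other }D,\\
\kappa^{1/2}\log N,&d=3,\\
\kappa^{2/(d+1)},&d\ge4.
\end{cases}
\end{equation}
In all cases $\rho_N\ge\kappa^\gamma$. For $\phi\in V$ define
\[
F_\phi(x,y)=D(\phi(x),y)-D(\hat u(x),y),\qquad W(\phi)=\frac1N\sum_{i=1}^NF_\phi(x_i,y_i)-\E F_\phi .
\]

\begin{lemma}\label{lem:quad}
Let $1\le n\le\kappa^{-1/(d+1)}$ and $0<\epsilon<1$. Each of the following holds with probability at least $1-\epsilon/2$, simultaneously for all $\phi\in V$:
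\begin{align}
\Big|\frac1M\sum_{i=1}^M|\nabla\phi(x_i)|-\TV(\phi)\Big|&\le C\sqrt{\frac{n^{d+1}\log M}M}\,\log\frac2\epsilon,\label{eq:q1}\\
|W(\phi)|&\le\frac12\Err(\phi)+Cn^{-2}+C\rho_N\log\frac2\epsilon.\label{eq:q2}
\end{align}
\end{lemma}
The proof is in Appendix \ref{app:quad}. Lemmas \ref{lem:approx} and \ref{lem:quad} take the place of the two assumptions in \cite{LTY}.

\begin{theorem}\label{thm:upper}
Let $M\ge N\ge3$, $1\le n\le\kappa^{-1/(d+1)}$, $m\ge n^2$ and $0<\epsilon<1$. For any distribution of the labels, with probability at least $1-\epsilon$, every $\delta$-minimizer $\hat\phi$ of $L^{TV}_{N,M}$ over $V_{n,m}(A)$ satisfies
\begin{equation}\label{eq:main}
0\le L^{TV}(\hat\phi)-L^{TV}(\hat u)\le\frac C{n^2}+C\Big(\rho_N+\sqrt{\frac{n^{d+1}\log M}M}\Big)\log\frac2\epsilon+2\delta.
\end{equation}
In particular:

(a) If $M=N$ and $n=\lfloor\kappa^{-1/(d+5)}\rfloor$, then
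\[
\Err(\hat\phi)\le C\Big(\frac{\log N}N\Big)^{2/(d+5)}\log\frac2\epsilon+2\delta.
\]

(b) If $M\ge N^2$ and $n=\lfloor\kappa^{-\gamma/2}\rfloor$, then
\[
\Err(\hat\phi)\le C\rho_N\log\frac2\epsilon+2\delta.
\]
For the ROF model, $\rho_N=(\log N/N)^\gamma$, with one more factor $\log N$ when $d=3$, and the same upper bounds hold for $\|\hat\phi-\hat u\|_2^2$.
\end{theorem}
\begin{proof}
Take $\psi$ from Lemma \ref{lem:approx}, and work on the event where \eqref{eq:q1} and \eqref{eq:q2} both hold. Let $\Delta$ be the right side of \eqref{eq:q1}. From $L^{TV}_{N,M}(\hat\phi)\le L^{TV}_{N,M}(\psi)+\delta$ we get
\begin{align*}
\Err(\hat\phi)&\le\Err(\psi)+|W(\hat\phi)|+|W(\psi)|+2\alpha\Delta+\delta\\
&\le\tfrac12\Err(\hat\phi)+\tfrac32\Err(\psi)+Cn^{-2}+C\rho_N\log\tfrac2\epsilon+2\alpha\Delta+\delta.
\end{align*}
Rearranging gives \eqref{eq:main}.

In case (a), each of $n^{-2}$, $\sqrt{n^{d+1}\kappa}$ and $\rho_N$ is at most $C\kappa^{2/(d+5)}$. In case (b), $n$ is admissible because $\gamma\le2/(d+1)$, and $n^{-2}\le4\kappa^\gamma$. Since $(\log M)/M\le2\kappa^2$ and $\gamma\le4/(d+5)$,
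\[
\frac{n^{d+1}\log M}M\le2\kappa^{2-\gamma(d+1)/2}\le2\kappa^{2\gamma}.
\]
This proves (b). The $L^2$ bounds follow from \eqref{eq:sc}.
\end{proof}

The terms of \eqref{eq:main} are the approximation error, the quadrature errors of the data term and of the regularizer, and the training error. The bound does not grow with $m$. For $m=n^2$ the network has $O(n^{d+1})$ nonzero parameters, hence at most $O(N/\log N)$.

\medskip\noindent\textbf{Remark.} Depth serves to keep the networks small. Suppose that $V'\subset U\cap C^1(\overline\Omega)$ is within Hausdorff distance $n^{-2}$ of $V$ in $C^1(\overline\Omega)$. A $\delta$-minimizer over $V'$ is then $2n^{-2}$-close to a $(\delta+Cn^{-2})$-minimizer over $V$, so Theorem \ref{thm:upper} holds for $V'$. The class $V$ is bounded in $C^{1,1}$, hence precompact in $C^1$, and two-layer softplus networks are dense in $C^1(\overline\Omega)$ \cite[Theorem 4.1]{Pi}. Approximating $(1-2\eta)\phi+\eta$ for $\phi\in V$ and small $\eta>0$, we can therefore take for $V'$ a finite class of two-layer softplus networks. This argument does not bound their width.

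\section{A matching lower bound}\label{sec:lower}
For a measurable $y:\Omega\to[0,1]$, let $\hat u_y$ be the minimizer of the ROF energy
\[
L_y(v)=\int_\Omega(v^2-2vy)\,dx+\alpha\TV(v).
\]
An estimator is any measurable map from the labeled sample to $L^2(\Omega)$. It may use independent randomness, which includes any number of unlabeled points.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $0<\alpha<1/2$. There is $c=c(d,\alpha)>0$ such that every estimator $\tilde u$ based on $(x_i,y(x_i))_{i=1}^N$ satisfies
\[
\sup_{y:\Omega\to\{0,1\}}\E\|\tilde u-\hat u_y\|_2^2\ge cN^{-\gamma}.
\]
By strong convexity, the same bound holds for the expected generalization error.
\end{theorem}
\begin{proof}
We construct many minimizers that share one dual vector field. Their data then differ exactly as much as the minimizers do.

\emph{Step 1: the minimizers.} Fix $a\in(0,\frac14)$ with $\frac\alpha{1-2a}+2a\le\frac12$. Let $k\ge1$ and $1\le K\le k^2$ be integers, and let $h=1/k$. Write points as $x=(x',x_d)$, with subscripts denoting coordinates in this step. Put
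\[
f(x')=\beta h^2\prod_{l<d}\sin^2(\pi x_l/h),\qquad s_i=\tfrac12+(i-1)ah^2\quad(1\le i\le K),
\]
where $0<\beta\le a/2$ will be small. For $d=1$ the product is $1$ and $\nabla f=0$. We have $2f\le ah^2$, $|\nabla^2f|\le C_d\beta$ and $|\nabla f|^2\le C_d\beta f$.

Let $\chi(t)=\max\{0,1-|t-1|\}$. Let $\eta$ be the continuous function that vanishes outside $(0,1)$, equals $1$ on $[\frac12,\frac12+a]$, and is affine on the two remaining intervals. Define
\[
\xi(x)=\sum_{i=1}^K\chi\Big(\frac{x_d-s_i}{f(x')}\Big)\nabla f(x'),\qquad z(x)=\eta(x_d)\frac{(-\xi(x),1)}{\sqrt{1+|\xi(x)|^2}},
\]
with $\xi=0$ where $f=0$. At each point at most one summand is nonzero, and $\xi$ vanishes outside the strip $\frac12\le x_d\le\frac12+a$. Since $|\xi|\le|\nabla f|$, the field $z$ is continuous. On $\{f>0\}$ it is locally Lipschitz, and almost everywhere
\[
|\nabla_{x'}\xi|\le|\nabla^2f|+2|\nabla f|^2/f\le C_d\beta,\qquad|\xi|\,|\partial_d\xi|\le|\nabla f|^2/f\le C_d\beta.
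\]
On a line parallel to an axis, $f$ vanishes either identically or at isolated points. Hence each component $z_l$ is Lipschitz in $x_l$, and $|\dv z|\le C_d\beta$ in the strip. Outside the strip $\dv z=\eta'$. We fix $\beta=\beta(d,a)$ so that $p=-\dv z$ satisfies $|p|\le2/(1-2a)$.

We have $|z|\le1$, and the normal component of $z$ vanishes on $\partial\Omega$. The Gauss--Green formula applies to $z$ by mollification, and it gives $\int pv\le\TV(v)$ for all $v\in BV(\Omega)$.

Split $(0,1)^{d-1}$ into $k^{d-1}$ cubes $Q_j$ of side $h$. For $\omega\in\{0,1\}^{K\times k^{d-1}}$ set
\[
E_i^\omega=\Big\{x\in\Omega:x_d>s_i+f(x')\sum_j\omega_{ij}1_{Q_j}(x')\Big\},\qquad u_\omega=\frac12+\frac aK\sum_{i=1}^K1_{E_i^\omega},\qquad\bar y_\omega=u_\omega+\frac\alpha2p.
\]
The field $z$ is the upward unit normal both on $\{x_d=s_i\}$ and on $\{x_d=s_i+f(x')\}$. So it is the inner normal on $\Omega\cap\partial E_i^\omega$ for every $\omega$. Thus $\int_{E_i^\omega}p=P(E_i^\omega)$. Since $\int p=0$, it follows that $\int pu_\omega=\TV(u_\omega)$. Consequently
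\begin{equation}\label{eq:cal}
L_{\bar y_\omega}(v)-L_{\bar y_\omega}(u_\omega)=\|v-u_\omega\|_2^2+\alpha\Big(\TV(v)-\int pv\Big)\ge\|v-u_\omega\|_2^2,
\end{equation}
and $u_\omega$ is the minimizer for the datum $\bar y_\omega$. By the choice of $a$ we have $a\le\bar y_\omega\le1-a$.

\emph{Step 2: noisy labels.} Suppose first that the label at $x$ is Bernoulli with mean $\bar y_\omega(x)$. Let $H$ be the Hamming distance. Changing $\omega_{ij}$ changes $u_\omega$ by $a/K$ on a set of volume $\int_{Q_j}f$, and these sets are disjoint. Hence
\[
\|\bar y_\omega-\bar y_{\omega'}\|_2^2=\|u_\omega-u_{\omega'}\|_2^2=w\,H(\omega,\omega'),\qquad w=2^{1-d}\beta a^2h^{d+1}K^{-2}.
\]
Assume that $Nh^{d+1}\le K^2$. For $H(\omega,\omega')=1$, the Kullback--Leibler divergence between the sample laws is at most $Nw/(a(1-a))\le\frac12$. Under this condition, Assouad's lemma \cite[Theorem 2.12]{Ts} states that every estimator of $\omega$ has worst-case expected Hamming error at least $Kk^{d-1}/4$. Apply it to an index $\tilde\omega$ for which $u_{\tilde\omega}$ is nearest to $\tilde u$. Since $\|u_{\tilde\omega}-u_\omega\|_2\le2\|\tilde u-u_\omega\|_2$,
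\[
\max_\omega\E\|\tilde u-u_\omega\|_2^2\ge\frac{wKk^{d-1}}{16}=c\,\frac{h^2}K.
\]
The choice $K=1$, $k=\lceil N^{1/(d+1)}\rceil$ gives $cN^{-2/(d+1)}$. The choice $K=k^2$, $k=\lceil N^{1/(d+5)}\rceil$ gives $cN^{-4/(d+5)}$. So for one of these choices and some $\omega$ the error is at least $cN^{-\gamma}$.

\emph{Step 3: noiseless labels.} We may assume from the start that $0\le\tilde u\le1$. Fix the $\omega$ just found. Split $\Omega$ into $q^d$ equal cubes, and let $\theta$ be constant on each cube, with independent values uniform on $[0,1]$. Define the random binary function $y=1_{\{\theta<\bar y_\omega\}}$. With probability at least $1-N^2q^{-d}$ the sample points lie in distinct cubes, and then the labels have the conditional law of Step 2. Hence
\[
\E\|\tilde u-u_\omega\|_2^2\ge cN^{-\gamma}-N^2q^{-d}.
\]
Comparison with $v=0$ shows that $u_\omega$ and $\hat u_y$ lie in $\mathcal K=\{v\in U:\TV(v)\le1/\alpha\}$, which is compact in $L^1$. By \eqref{eq:cal} and $L_y(\hat u_y)\le L_y(u_\omega)$,
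\[
\|\hat u_y-u_\omega\|_2^2\le2\int(y-\bar y_\omega)(\hat u_y-u_\omega)\le4\sup_{v\in\mathcal K}\Big|\int(y-\bar y_\omega)v\Big|.
\]
For fixed $v$, the last integral has mean zero and variance at most $q^{-d}$. Using finite nets of $\mathcal K$, we get $\E\|\hat u_y-u_\omega\|_2^2\to0$ as $q\to\infty$. Thus $\E\|\tilde u-\hat u_y\|_2^2\ge cN^{-\gamma}/4$ for large $q$. This expectation includes an average over $y$, so the supremum over $y$ is at least as large.
\end{proof}

\noindent\textbf{Remark.} The restriction $\alpha<\frac12$, which is $Y>1$ in the notation of \cite{LTY}, is necessary. Hadwiger's inequality $P(E)\ge4|E|(1-|E|)$ \cite{Ha} and \eqref{eq:layer} give $\|v-\bar v\|_1\le\frac12\TV(v)$, where $\bar v=\int v$. Hence $L_y(v)-L_y(\bar v)\ge\alpha\TV(v)-\|v-\bar v\|_1\ge0$ for $\alpha\ge\frac12$, and every minimizer is constant.

\medskip\noindent\textbf{Remark.} For Lipschitz data terms, the exponent $\frac12$ in \eqref{eq:rho} is also optimal. Take $D(s,y)=(1-2y)s$, with $y$ independent of $x$ and Bernoulli with mean $\frac12\pm\theta$, where $\theta=1/(8\sqrt N)$. The two generalization errors of any $u\in U$ add up to at least $2\theta$. The two sample laws are within total variation distance $\frac12$ by Pinsker's inequality. So one of the two expected errors is at least $\theta/2$. Together with Theorem \ref{thm:lower}, this shows that $\min\{\frac12,\frac2{d+1}\}$ is the best exponent valid for all Lipschitz data terms.

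\section{Conclusion and future work}\label{sec:con}
TV regularized networks generalize at a polynomial rate without any regularity assumption on the labels or on the minimizer. For the ROF model with $\alpha<\frac12$, the minimax error is $N^{-\min\{4/(d+5),\,2/(d+1)\}}$ up to logarithms, and empirical minimization over networks attains it.

The results concern uniformly distributed inputs. The constants depend on $d$, and $C_0$ comes from a compactness argument and is not explicit. As in \cite{LTY}, the cost of finding a $\delta$-minimizer is not analyzed, and here it includes enforcing the constraints that define $V$. We do not know whether the exponent $2/(d+5)$ is the best possible for the loss with $M=N$, or which logarithmic factors are necessary.

\appendix
\section{Proof of Lemma \ref{lem:set}}\label{app:set}
In this appendix constants depend only on $d$ and $\Lambda$. Let $\mathcal A$ be the class of sets $E\subset\R^d$ of locally finite perimeter such that
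\[
P(E;B)\le P(F;B)+\Lambda|E\triangle F|
\]
whenever $B$ is a ball of radius less than $1/\Lambda$ and $E\triangle F\Subset B$. Sets are normalized so that $\partial E$ is the support of the perimeter measure. The class $\mathcal A$ is invariant under translations and under $E\mapsto E/r$ for $0<r\le1$. For $d\ge2$ we use the following facts from Maggi's book \cite{Ma}.
\begin{itemize}
\item[(F1)] If $E\in\mathcal A$, $x\in\partial E$ and $r<1/\Lambda$, then $P(E;B_r(x))\ge cr^{d-1}$ (Theorem 21.11).
\item[(F2)] Every sequence in $\mathcal A$ has a subsequence $E_k$ that converges in $L^1_{\rm loc}$ to some $E\in\mathcal A$. Accumulation points of sequences $x_k\in\partial E_k$ lie in $\partial E$ (Proposition 21.13 and Theorem 21.14).
\item[(F3)] For $E\in\mathcal A$, the singular set $\Sigma=\partial E\setminus\partial^*E$ is closed. It is empty for $d\le7$, and $\mathcal H^s(\Sigma)=0$ for $s>d-8$ when $d\ge8$ (Theorems 26.5 and 28.1).
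\item[(F4)] If $E_k\to E$ as in (F2) and $x\in\partial^*E$, then there is a cylinder around $x$ in which, for all large $k$, $E_k$ is the subgraph of a function $w_k$, and the $w_k$ are bounded in $C^{1,1/4}$ (Theorem 26.3, with the convergence of the excess in Proposition 22.6).
\end{itemize}
For $d=1$, distinct boundary points of $E\in\mathcal A$ are at least $1/\Lambda$ apart, since otherwise two consecutive ones could be removed.

We measure flatness by a two-sided variant of Jones's $\beta$-numbers \cite{Jo}. Let $b_E(x,r)$ be the least $b\ge0$ for which there is an affine function $\ell$ with $|\nabla\ell|=1$ and
\begin{equation}\label{eq:flat}
1_E=1\ \text{ a.e.\ in }B_r(x)\cap\{\ell>b\},\qquad 1_E=0\ \text{ a.e.\ in }B_r(x)\cap\{\ell<-b\}.
\end{equation}
One can always take $|\ell(x)|\le r$. So the minimum is attained and is lower semicontinuous in $x$. Also $b_E(x,r)\le r$, it is monotone under inclusion of balls, and it vanishes if $B_r(x)$ misses $\partial E$.

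The next lemma is an $L^2$ bound on the curvature. Stronger estimates of this kind are known for area-minimizing hypersurfaces \cite{CN}. We prove the form that we need by the usual compactness and covering method.

\begin{lemma}\label{lem:flat}
For all $E\in\mathcal A$ and $h>0$ we have $\int_{B_1}b_E(x,h)^2\,dx\le Ch^5$.
\end{lemma}
\begin{proof}
For $d=1$ the integrand vanishes when $h\le1/(2\Lambda)$, and $b_E\le h$ suffices otherwise. Let $d\ge2$, and put
\[
I(E,h)=h^{-5}\int_{B_1}b_E(x,h)^2\,dx,\qquad K(h)=\sup_{E\in\mathcal A,\ h'\ge h}I(E,h')\le|B_1|h^{-3}.
\]
By scaling, for $E\in\mathcal A$, $x_0\in\R^d$ and $r\le1$,
\begin{equation}\label{eq:scale}
h^{-5}\int_{B_r(x_0)}b_E(x,h)^2\,dx=r^{d-3}I\Big(\frac{E-x_0}r,\frac hr\Big)\le r^{d-3}K(h).
\end{equation}
Suppose that $K$ is unbounded. Choose $E_k\in\mathcal A$ and $h_k\ge1/k$ with
\[
I_k:=I(E_k,h_k)\ge\tfrac12K(1/k)\ge\tfrac12K(h_k).
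\]
Then $I_k\to\infty$ and $h_k\to0$. Pass to a subsequence with $E_k\to E$ as in (F2). By (F3), finitely many open balls with radii $r_i\le1$ and $\sum r_i^{d-3}\le\frac14$ cover $\Sigma\cap\overline{B_1}$. No balls are needed if $d\le7$. By \eqref{eq:scale}, these balls contribute at most $\frac14K(h_k)\le\frac12I_k$ to $I_k$.

We claim that every remaining point $x_0$ of $\overline{B_1}$ has a neighborhood whose contribution stays bounded as $k\to\infty$. If $x_0\notin\partial E$, the integrand vanishes near $x_0$ for large $k$, by (F2). If $x_0\in\partial^*E$, take the functions $w_k$ of (F4). Varying the graph in the definition of $\mathcal A$ gives
\[
\Big|\dv\frac{\nabla w_k}{\sqrt{1+|\nabla w_k|^2}}\Big|\le\Lambda
\]
in the sense of distributions. Difference quotients give $w_k\in W^{2,2}_{\rm loc}$. Thus $w_k$ is a strong solution of a nondivergence equation with bounded right side, whose coefficients are elliptic and H\"older continuous uniformly in $k$. By interior $L^p$ regularity \cite[Theorem 9.11 and Lemma 9.16]{GT}, the $w_k$ are bounded in $W^{2,p}$ on a smaller disk, where we take $p=2d$.

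Let $x=(x',x_d)$ be near $x_0$, in the coordinates of the cylinder, and write $h=h_k$. Then $b_{E_k}(x,h)=0$ unless $|x_d-w_k(x')|\le Ch$. Let $G(x')$ be the average of $|\nabla^2w_k|^p$ over the disk of radius $h$ about $x'$. By Morrey's inequality, $w_k$ differs on this disk from its tangent plane at $x'$ by at most $Ch^2G(x')^{1/p}$. So
\[
b_{E_k}(x,h)^2\le Ch^4\big(1+G(x')\big).
\]
Integrating in $x_d$ and then in $x'$, we obtain $O(h^5)$ by Fubini's theorem, uniformly in $k$. This proves the claim.

The remaining points form a compact set. Hence $I_k\le\frac12I_k+O(1)$, which contradicts $I_k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:set}]
For $n=1$ take $g=0$. Let $n\ge2$ and $h=1/n$.

\emph{Step 1: reflection.} Extend $E$ to $\R^d$ by repeated reflection in the faces of $\Omega$, and keep the name $E$. The traces from the two sides of each face agree, so the faces carry no perimeter. Summing the minimality inequality over unit cubes shows that $E\in\mathcal A$. The extension is periodic, and its perimeter on the torus $\T=\R^d/(2\Z)^d$ is $2^dP(E)\le2^d\Lambda$. Here $P(E)$ still means the perimeter in $\Omega$.

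\emph{Step 2: construction.} Call a node $j\in\Z^d$ \emph{active} if $\operatorname{dist}(hj,\partial E)<2\sqrt d\,h$. For an active node, let $b_j=b_E(hj,5\sqrt d\,h)$, and let $\ell_j$ be a corresponding affine function in \eqref{eq:flat} with $|\ell_j(hj)|\le5\sqrt d\,h$. For an inactive node, put $b_j=0$, and put $\ell_j\equiv h$ or $\ell_j\equiv-h$ according to whether $1_E=1$ or $1_E=0$ a.e.\ in $B_{2\sqrt dh}(hj)$. Make these choices periodically. In one period,
\begin{equation}\label{eq:count}
\#\{\text{active nodes}\}\le Ch^{1-d},\qquad\sum_jb_j^2\le Ch^{5-d}.
\end{equation}
The first bound follows from (F1), which is trivial for $d=1$, and the perimeter bound. The second follows from Lemma \ref{lem:flat}, because $b_j\le b_E(x,6\sqrt d\,h)$ for all $x\in hj+[0,h]^d$.

Let $\varphi(t)=S(t+1)-S(t)$ and $\varphi_j(x)=\prod_{l=1}^d\varphi(nx_l-j_l)$. These functions are nonnegative, sum to $1$, and are supported in $hj+[-h,h]^d$. They satisfy $|\nabla\varphi_j|\le C/h$ and $|\nabla^2\varphi_j|\le C/h^2$. Define on $\T$
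\[
f=\sum_j\varphi_j\ell_j,\qquad g=S(f/h^2),\qquad\nu=\frac{\nabla f}{\max\{|\nabla f|,1/2\}}.
\]
Since $|\ell_j|\le Ch$ on the support of $\varphi_j$, we have $|\nabla f|\le C$, $|\nabla^2f|\le C/h$ and $|\nabla g|\le Cn^2$. The field $\nu$ is Lipschitz, with $|\nu|\le1$ and $|\dv\nu|\le C|\nabla^2f|$. Also $0\le\nu\cdot\nabla g\le|\nabla g|$, with equality on the right wherever $|\nabla f|\ge\frac12$.

Put
\[
e=\big(|\nabla g|-\nu\cdot\nabla g\big)+|g-1_E|\,\big(1+|\dv\nu|\big).
\]
Integration by parts gives
\[
\int_\T\nu\cdot\nabla g=-\int_{E\cap\T}\dv\nu+\int_\T(1_E-g)\dv\nu,
\]
and the first term on the right is at most $2^dP(E)$. Therefore
\begin{equation}\label{eq:calib}
\int_\T|\nabla g|\le2^dP(E)+\int_\T e,\qquad\int_\T|g-1_E|\le\int_\T e.
\end{equation}

\emph{Step 3: the error on one cell.} Let $Q$ be a cell of the grid $h\Z^d$, and let $b$ be the largest $b_j$ among its vertices. Only the vertices of $Q$ contribute to $f$ on $Q$. We show that
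\begin{equation}\label{eq:cell}
\int_Qe\le C(b^2+h^4)h^{d-3},\qquad\text{and $e=0$ a.e.\ on $Q$ if no vertex is active.}
\end{equation}
Let $c_0\in(0,\frac12]$ be a small constant, to be fixed in Case 3.

\emph{Case 1: $b>c_0h$.} On each segment that crosses $Q$ parallel to an axis, $f$ consists of two polynomial pieces of degree at most three. So $g$ has at most six intervals of monotonicity there, and $\int_Q|\nabla g|\le6dh^{d-1}$. Since $|\dv\nu|\le C/h$, we get $\int_Qe\le Ch^{d-1}\le Cb^2h^{d-3}$.

\emph{Case 2: $b\le c_0h$ and some vertex is inactive.} Suppose that $1_E=1$ a.e.\ near that vertex. For each $x\in Q$ we then have $1_E=1$ a.e.\ in $B_{\sqrt dh}(x)$. Thus $\ell_j\equiv h$ at every inactive vertex. At an active vertex, \eqref{eq:flat} forces $\ell_j\ge-b$ on this ball, so $\ell_j(x)\ge\sqrt d\,h-b\ge h/2$. Hence $f\ge h/2\ge h^2$ and $g=1$ on $Q$. If instead $1_E=0$ near the vertex, the same argument gives $g=0$ on $Q$. In both cases $e=0$ a.e.\ on $Q$.

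\emph{Case 3: $b\le c_0h$ and all vertices are active.} Choose $x_0\in\partial E$ within $3\sqrt d\,h$ of every point of $Q$. Then $\overline{B_h(x_0)}\subset B_{5\sqrt dh}(hj)$ and $|\ell_j(x_0)|\le b$ for every vertex $j$. Let $i,j$ be vertices with $\vartheta=|\nabla\ell_i-\nabla\ell_j|>0$. At the point $x_0+h(\nabla\ell_i-\nabla\ell_j)/\vartheta$ we have $\ell_i\ge h\vartheta/2-b$ and $\ell_j\le b-h\vartheta/2$. By \eqref{eq:flat}, the inequalities $\ell_i>b$ and $\ell_j<-b$ cannot both hold there. So $\vartheta\le4b/h$, and $|\ell_i-\ell_j|\le Cb$ on $Q$.

Fix a vertex $j$. Writing $f-\ell_j=\sum_i\varphi_i(\ell_i-\ell_j)$, we obtain on $Q$
\[
|f-\ell_j|\le Cb,\qquad|\nabla f-\nabla\ell_j|\le Cb/h,\qquad|\nabla^2f|\le Cb/h^2.
\]
Fix $c_0$ so that the middle bound gives $|\nabla f|\ge\frac12$. Then the first part of $e$ vanishes on $Q$. Moreover $g=1_E$ a.e.\ in $Q$ outside the slab $\{|\ell_j|\le Cb+h^2\}$. Hence
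\[
\int_Qe\le C(b+h^2)h^{d-1}\Big(1+\frac b{h^2}\Big)\le C(b^2+h^4)h^{d-3},
\]
which completes the proof of \eqref{eq:cell}.

Summing \eqref{eq:cell} and using \eqref{eq:count} gives $\int_\T e\le Ch^2$. By \eqref{eq:calib}, on at least one of the $2^d$ unit cubes of $\T$ we have both $\int|\nabla g|\le P(E)+Ch^2$ and $\int|g-1_E|\le Ch^2$. We reflect this cube back to $\Omega$.

\emph{Step 4: size of the network.} The nodes of the chosen cube lie on $(n+1)^{d-1}$ lines parallel to the first axis. Adjacent inactive nodes have the same $\ell_j$, and the sum of $\varphi_j$ over a run of consecutive nodes telescopes. By \eqref{eq:count} there are at most $Cn^{d-1}$ active nodes and maximal inactive runs. So on this cube $f/h^2$ is a sum of at most $Cn^{d-1}$ terms
\[
n^2\ell(x)\prod_{l=1}^d\big(S(nx_l-a_l)-S(nx_l-a_l')\big),
\]
where $\ell$ is affine with bounded coefficients and $|a_l|,|a_l'|\le Cn$. The identities $t^2=\sigma(t)+\sigma(-t)$ and $4st=(s+t)^2-(s-t)^2$ express a product exactly with four neurons. Taking $s=1$ gives the identity map. Each term is therefore a $\sigma$-network of bounded size and depth, with parameters at most $Cn^2$. The reflection only changes the first affine layer. Finally $\|\nabla g\|_\infty\le Cn^2$ and $\TV(g)\le\Lambda+C$. Hence $g\in\G_n(C_0)$ for a suitable $C_0$.
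\end{proof}

\section{Proof of Lemma \ref{lem:quad}}\label{app:quad}
Let $\zeta_i$ be independent uniform signs, and let $\Rad_N(\F)=\E\sup_{f\in\F}|\frac1N\sum_{i\le N}\zeta_if(x_i,y_i)|$ be the Rademacher complexity. We use two standard inequalities.
\begin{itemize}
\item \emph{Contraction} \cite[Theorem 4.12]{LT}. Composing the $i$th value with a $\lambda$-Lipschitz map that vanishes at $0$, and may depend on the sample, multiplies $\Rad_N$ by at most $2\lambda$.
\item \emph{Talagrand's inequality} \cite[Theorem 2.1]{BBM}. If $|f|\le b$ and $\E f^2\le w$ for all $f\in\F$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:tal}
\sup_{f\in\F}\Big|\frac1N\sum_{i=1}^Nf(x_i,y_i)-\E f\Big|\le C\Big(\Rad_N(\F)+\sqrt{\frac{wt}N}+\frac{bt}N\Big).
\end{equation}
\end{itemize}
All classes below are separable in the uniform norm, so the suprema are measurable.

We also need a covering bound. For $0<\eta\le1$, the class $\G_n$ contains an $\eta$-net $\mathcal N$ in $C^1(\overline\Omega)$ with
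\begin{equation}\label{eq:cover}
\log|\mathcal N|\le Cn^{d-1}\log(2n/\eta).
\end{equation}
Indeed, there are at most $(Cn)^{Cn^{d-1}}$ choices of the layer widths and of the positions of the nonzero parameters. The depth is bounded, and $\sigma$ and $\sigma'$ are $2R$-Lipschitz on $[-R,R]$ for $R\ge1$. By induction over the layers, the map from the parameters to $g\in C^1(\overline\Omega)$ is $(Cn)^C$-Lipschitz. A grid on the parameters gives \eqref{eq:cover}.

\begin{lemma}\label{lem:mix}
Let $\F$ be a finite set of measurable functions $\Omega\to[-1,1]$, and let $\tau=\log(2|\F|)/N$. For $s>0$, let $\F[s]$ be the set of mixtures $\int_0^1f_t\,dt$, where $t\mapsto f_t\in\F$ is measurable and $\int_0^1\|f_t\|_1\,dt\le s$. Then
\[
\Rad_N(\F[s])\le2\sqrt{s\tau}+2\tau.
\]
\end{lemma}
\begin{proof}
Write $Rf=\frac1N\sum_i\zeta_if(x_i)$. For $0<\theta\le1$ we have $\E\cosh(\theta f(x))\le1+\theta^2\|f\|_1$. So $\E\exp\big(N\theta(\pm Rf-\theta\|f\|_1)\big)\le1$. By Jensen's inequality, $Z=\max_{f\in\F}(|Rf|-\theta\|f\|_1)$ satisfies $\E Z\le\tau/\theta$. Every $f\in\F[s]$ has $|Rf|\le\theta s+Z$. Now take $\theta=\min\{1,\sqrt{\tau/s}\}$.
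\end{proof}

\begin{proof}[Proof of \eqref{eq:q1}]
Let $q=\sqrt{n^{d+1}(\log M)/M}$. Then $q\le1$, since $(\log M)/M\le\kappa$. The length $|\nabla\phi|$ is a constant multiple of the average of $|\partial_e\phi|$ over unit vectors $e$, and $V$ lies in the convex hull of $\G_n$. By contraction,
\[
\Rad_M(\{|\nabla\phi|:\phi\in V\})\le C\sup_e\Rad_M(\{\partial_eg:g\in\G_n\}).
\]
Replace $\G_n$ by a $1/M$-net from \eqref{eq:cover}. The functions $\partial_eg/(An^2)$ are bounded by $1$ and have $L^1$ norm at most $n^{-2}$. So Lemma \ref{lem:mix}, with $M$ in place of $N$, bounds the right side by $C(M^{-1}+q+q^2)\le Cq$.

For $\phi\in V$ we have $|\nabla\phi|\le An^2$ and $\|\nabla\phi\|_2^2\le An^2\TV(\phi)\le A^2n^2$. Since $n^2/M\le q^2$, inequality \eqref{eq:tal} with $t=\log(2/\epsilon)$ gives \eqref{eq:q1}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:q2}]
Let $V_r=\{\phi\in V:\Err(\phi)\le r\}$. We first prove the localized bound
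\begin{equation}\label{eq:local}
\Rad_N(V_r-\hat u)\le C\sqrt{r\rho_N}\qquad\text{for }r\ge n^{-2}+\rho_N.
\end{equation}

\emph{Step 1: nets at all scales.} Let $J$ be the least integer with $2^J\ge\kappa^{-1/(d+1)}$. Then $\G_n\subset\G_{2^J}$ and $N^{-1}\le C4^{-J}\le Cn^{-2}$. For $0\le i\le J$ choose a $1/N$-net of $\G_{2^i}$ as in \eqref{eq:cover}. Let $\mathcal N_j$ be the union of these nets over $i\le j$. Put $\F_j=\mathcal N_j-\mathcal N_j$ and $\tau_j=\log(2|\F_j|)/N$. For $0\le j\le J$,
\begin{equation}\label{eq:tau}
\tau_j\le C2^{j(d-1)}\kappa\le C4^{-j},\qquad\text{and in particular}\quad\tau_J\le C\kappa^{2/(d+1)}\le C\rho_N.
\end{equation}
For a $\Lambda$-minimal set $E$, let $\pi_jE$ be the element of $\mathcal N_j$ nearest to $1_E$ in $L^1$, with ties broken by a fixed order. By Lemma \ref{lem:set}, $\|\pi_jE-1_E\|_1\le C4^{-j}$.

\emph{Step 2: chaining along level sets.} Let $\phi=\frac1m\sum_kg_k\in V_r$. Lemma \ref{lem:level} gives a $\Lambda$-minimal $v$ with $\|\phi-v\|_1\le r/\lambda$. The sets $E_t=\{v>t\}$ and $\hat E_t=\{\hat u>t\}$ are $\Lambda$-minimal for almost every $t$. Choose $g_k'\in\mathcal N_J$ with $\|g_k-g_k'\|_\infty\le1/N$. Fix $0\le j_0\le J$ independently of $\phi$, and put $u_0=\int_0^1\pi_{j_0}\hat E_t\,dt$. Then
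\begin{align*}
\phi-\hat u={}&\frac1m\sum_k(g_k-g_k')+\int_0^1\big(g'_{\lceil mt\rceil}-\pi_JE_t\big)\,dt+\sum_{j=j_0+1}^J\int_0^1\big(\pi_jE_t-\pi_{j-1}E_t\big)\,dt\\
&+\int_0^1\big(\pi_{j_0}E_t-\pi_{j_0}\hat E_t\big)\,dt+(u_0-\hat u).
\end{align*}
We treat the five terms in turn.
\begin{itemize}
\item The first is uniformly at most $1/N$.
\item The second lies in $\F_J[Cr]$, because \eqref{eq:order} and \eqref{eq:layer} give
\[
\int_0^1\big\|g'_{\lceil mt\rceil}-\pi_JE_t\big\|_1\,dt\le N^{-1}+An^{-2}+\|\phi-v\|_1+C4^{-J}\le Cr.
\]
\item The $j$th summand of the third lies in $\F_j[C4^{-j}]$.
\item The fourth lies in $\F_{j_0}[s+C4^{-j_0}]$ by \eqref{eq:layer}, where $s$ is any bound for $\|v-\hat u\|_1$ that is valid for all $\phi\in V_r$.
\item The fifth does not depend on $\phi$, and $\|u_0-\hat u\|_2^2\le\|u_0-\hat u\|_1\le C4^{-j_0}$. It contributes at most $C2^{-j_0}/\sqrt N\le C2^{j_0(d-3)/2}\sqrt\kappa$.
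\end{itemize}
Lemma \ref{lem:mix} and \eqref{eq:tau} now yield
\begin{equation}\label{eq:chain}
\Rad_N(V_r-\hat u)\le C\Big(\sqrt{r\rho_N}+\sqrt\kappa\sum_{j=j_0}^J2^{j(d-3)/2}+\sqrt{s\,2^{j_0(d-1)}\kappa}\Big).
\end{equation}
In the last three cases of \eqref{eq:rho}, take $j_0=0$ and $s=1$. The last two terms of \eqref{eq:chain} are then at most $C\rho_N$.

In the first case of \eqref{eq:rho}, inequality \eqref{eq:sc} gives $\|v-\hat u\|_1\le\min\{1,r/\lambda+\sqrt{r/\mu}\}$, so we may take $s=C\sqrt r$. Let $j_0$ be the least integer with $2^{j_0}\ge\kappa^{-1/(d+5)}$. Since $d\le2$, the middle term of \eqref{eq:chain} is at most $C\kappa^{4/(d+5)}=C\rho_N$. The last term is at most $Cr^{1/4}\kappa^{3/(d+5)}=Cr^{1/4}\rho_N^{3/4}$. As $r\ge\rho_N$, this proves \eqref{eq:local} in all cases.

\emph{Step 3: peeling.} By contraction, \eqref{eq:local} also holds for the class $\{F_\phi:\phi\in V_r\}$. Its members satisfy $|F_\phi|\le\lambda$ and
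\[
N^{-1}\E F_\phi^2\le N^{-1}\lambda^2\|\phi-\hat u\|_2^2\le Cr\rho_N.
\]
In the first case of \eqref{eq:rho}, the last inequality follows from \eqref{eq:sc} and $N^{-1}\le\rho_N$. In the other cases it follows from $N^{-1}\le\rho_N^2\le r\rho_N$.

Let $t=\log(2/\epsilon)$. For $i\ge0$ put $r_i=2^iC_1(n^{-2}+t\rho_N)$ and $t_i=t+i+1$, where $C_1\ge2$. Then $\sum_ie^{-t_i}\le\epsilon/2$ and $t_i\rho_N\le Cr_i/C_1$. By \eqref{eq:tal}, with probability at least $1-\epsilon/2$ we have, for all $i$,
\[
\sup_{\phi\in V_{r_i}}|W(\phi)|\le C\big(\sqrt{r_it_i\rho_N}+t_i\rho_N\big)\le r_i/4,
\]
provided that $C_1$ is large enough. Given $\phi\in V$, take the least $i$ with $\Err(\phi)\le r_i$. Then $|W(\phi)|\le\max\{r_0/4,\Err(\phi)/2\}$, which proves \eqref{eq:q2}.
\end{proof}

\end{document}
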